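# Fairness Under Aggregation: Estimating Disparity from Census Counts Without an Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who sees decisions but not race usually estimates disparity with a proxy model built from census tables. Even a perfect proxy model only bounds the disparity. Existing methods narrow the bounds by restricting how race, proxy and outcome are related. We show that census counts hold information that a perfect proxy model lacks, because they count the very people being audited. For independently drawn residents, we correct the weighted estimator of Chen et al. and bound its remaining bias by a quantity that can be estimated without race labels. This gives a finite-sample confidence interval that is valid for every joint distribution of location, race and outcome. In a spatial model with cells of bounded average population, an interval of this kind shrinks to a point for every distribution with bounded population density. We then determine, up to constant factors and for every dimension and smoothness, the minimax error and the shortest length of a universally valid interval. Applicants' exact addresses can improve the minimax rate if and only if the smoothness exceeds one half.

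## 1 Introduction

Lenders, health plans and tax agencies are asked to measure racial disparities in decisions for which race was never recorded. The usual remedy is to infer race from residence and surname. Chen, Kallus, Mao, Svacha and Udell [4] derived the bias of the two standard ways of doing so. For the estimator that weights decisions by proxy probabilities, the bias is determined by the average covariance of race and outcome within a location. They recommended this estimator especially when outside knowledge gives the sign of its bias. This paper asks whether the auditor's own data can supply the missing covariance.

### 1.1 Assessing disparity from census counts

If the proxy probabilities are treated as known, as in [4], the answer is no. Kallus, Mao and Zhou [14] showed that disparity is then only partially identified, and found the sharp bounds. These correspond to the Duncan–Davis bounds [6] of ecological inference.

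Methods that obtain more add a restriction. Ecological regression assumes that each group's outcome rate is unrelated to local composition [8]. McCartan and Kuriwaki [19] assume this conditionally on covariates, and give efficient estimators and a sensitivity analysis; see also [16]. Other work excludes surname or the proxy score from the outcome model [15, 18], or takes neighborhood effects to be linear [13] or monotone [7]. Some of these restrictions have testable implications, but the guarantees are conditional on them.

We start from a step that [4] explicitly sets aside, the estimation of the proxy model. A census does not report the probability that a resident of a block belongs to a group. It reports how many of the actual residents do, and the applicants are among them. Chance fluctuations in that count therefore covary with the applicants' outcomes, through exactly the covariance that we need. Real differences between blocks also produce covariation. However, they make the counts overdispersed, and the auditor can measure overdispersion.

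Several ingredients are classical. Steel and Holt [23] decomposed aggregate covariances into individual and contextual parts, and Pawitan and Steel [21] related the two levels through semivariogram models. Chance variation in group composition and excess variance have been used to study peer effects [9, 10]. Our estimators draw on difference-based variance estimation [24], double cross-fitting [20] and boundary discontinuity designs [2]. To our knowledge, the universally valid intervals, the minimax rates and the lower bound construction are new.

**Main results.**

1. We correct the weighted estimator and give an explicit confidence interval that is valid for every distribution (Theorem 3.1).
2. We find the minimax error for disparity, both when decisions are tabulated by cell and when addresses are known. The counts may contain privacy noise (Theorem 3.2).
3. We find the shortest possible length of a universally valid interval, and attain it without knowing the smoothness (Theorem 3.2).
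4. We show that consistency needs no smoothness when cells have bounded average population (Corollary 3.3). Under smoothness, we determine how many cells are necessary and sufficient (Corollary 3.4).

## 2 Evaluating a binary decision with census counts

Each resident has three variables.

- **Decision $Y$.** It is $1$ for approval, $0$ for denial and $\varnothing$ for a resident who did not apply. Selection into applying is unrestricted.
- **Protected class $A\in\{a,b\}$.** More classes require no change, since our estimators treat each class separately.
- **Location $Z\in\mathcal Z$.** The census divides $\mathcal Z$ into $M$ cells.

As in [4], individuals are independent and identically distributed. The census reports the number $K_{uc}$ of residents of class $u$ in cell $c$. *Cell data* consist of these counts and the number $W_{yc}$ of applicants with decision $y\in\{0,1\}$ in each cell. *Address data* also include $(Z_i,Y_i)$ for every applicant. No individual's class is recorded.

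**Definition 2.1.** With $\theta_{uy}=\mathbb P(A=u,Y=y)$, the *demographic disparity* is
$$\delta=\frac{\theta_{a1}}{\theta_{a0}+\theta_{a1}}-\frac{\theta_{b1}}{\theta_{b0}+\theta_{b1}}.$$

It suffices to estimate these four numbers, so we fix $(u,y)$ when describing estimators.

### 2.1 Corrected weighted estimator

Let cell $c$ have $n_c$ residents, out of $n_+$ in total. Write
$$p_c=\mathbb P(A=u\mid Z\in c),\qquad m_c=\mathbb P(Y=y\mid Z\in c),$$
and let $\gamma_c$ be the covariance of $\mathbb I(A=u)$ and $\mathbb I(Y=y)$ given $Z\in c$. In nonempty cells put $\hat p_c=K_{uc}/n_c$ and $\hat m_c=W_{yc}/n_c$. With census shares as proxy probabilities, the weighted estimator of $\theta_{uy}$ is
$$\hat\theta_W=n_+^{-1}\sum_c n_c\hat p_c\hat m_c.$$

Arrange the $M'$ cells with $n_c\ge2$ in a cycle, using only geography and cell sizes. Any order is valid, but consecutive cells should preferably be neighbors. Let $c^-$ and $c^+$ be the predecessor and successor of $c$.

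**Definition 2.2.** For $M'\ge3$ and $w_c=n_c(n_c-1)/n_+$, the *corrected weighted estimator* is
$$\hat\theta_C=\hat\theta_W+\sum_c w_c(\hat p_c-\hat p_{c^-})(\hat m_c-\hat m_{c^+}).$$
The *overdispersions* of class and outcome are
$$\rho_A=\sum_c w_c(p_c-p_{c^-})^2,\qquad \rho_Y=\sum_c w_c(m_c-m_{c^+})^2.$$
With $\hat V_c=\hat p_c(1-\hat p_c)/(n_c-1)$, we estimate the first by
$$\hat\rho_A=\sum_c w_c\big[(\hat p_c-\hat p_{c^-})^2-\hat V_c-\hat V_{c^-}\big].$$
The estimator $\hat\rho_Y$ is defined in the same way from $\hat m$ and $c^+$.

### 2.2 Contrast estimators

To study optimality we give the cells a geometry. Let $\mathcal Z=[0,1]^d$, and write $|\cdot|$ for the volume of a set.

**Definition 2.3.** In the *spatial model*, residents of class $u$ and decision $y$ form independent Poisson processes with intensities $N\lambda_{uy}$, where $\lambda_{uy}\ge0$ and $\sum_{u,y}\lambda_{uy}\le1$. Given their number, residents are independent and identically distributed. In this model we set $\theta_{uy}=\int\lambda_{uy}$, a rescaling that leaves $\delta$ unchanged.

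Fix $\theta_*\in(0,1/8]$. The class $\mathcal M$ consists of all measurable $\lambda$ of this form with $\theta_{u0}+\theta_{u1}\ge\theta_*$ for both $u$.

Fix an integer $k\ge1$ and $L>0$. For $0<s<k$, the class $\mathcal M_s\subset\mathcal M$ also requires
$$\|\Delta_e^k\lambda_{uy}\|_2\le L|e|^s\quad\text{for all }u,y\text{ and }e\in\mathbb R^d.$$
Here $\Delta_ef(z)=f(z+e)-f(z)$, and the norm is taken over those $z$ with $z,z+ke\in\mathcal Z$.

For $k=1$, the condition bounds the mean squared difference between locations a given distance apart. It covers Hölder and Sobolev functions. For $s\le1/2$ it allows jumps along district lines.

**Definition 2.4.** Put $h=M^{-1/d}$, and let $\Gamma_r$ be the set of points of $\mathcal Z$ within distance $r$ of a cell boundary. The partition is *regular* with constant $C_0$ if:

- every cell has diameter at most $C_0h$ and contains a ball of radius $h/C_0$;
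- $|\Gamma_r\cap Q|\le C_0r\ell^{d-1}$ for every $r>0$ and every cube $Q$ of side $\ell\le h$.

For convex cells, the first condition implies the second after enlarging $C_0$.

In the spatial model we allow the published counts to be $K_{uc}+\zeta_{uc}$, with independent noise $\zeta_{uc}\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. For a function $f$ that is constant on cells, and any bounded $g$, define
$$K_u(f)=\sum_c f(c)(K_{uc}+\zeta_{uc}),\qquad W_y(g)=\sum_{i:Y_i=y}g(Z_i).$$

**Definition 2.5.** A *contrast estimator* has the form $\hat\theta=N^{-1}\sum_cK_u(f_c)W_y(g_c)$, where $f_c$ and $g_c$ are supported within distance $O(h)$ of $c$ and are orthogonal to polynomials of degree less than $k$.

We construct two versions in Appendix A.2. In the *cell version*, $f_c$ and $g_c$ compare $c$ with two disjoint sets of nearby cells. In the *boundary version*, $g_c$ compares applicants just inside $c$ with applicants just outside. These applicants live in almost the same place, but only the former contribute to the census count of $c$.

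### 2.3 Toy examples

In both examples everyone applies and each cell has $n\ge2$ residents.

**Example 2.6.** Every cell has $p_c=1/2$, and the two classes are approved at rates $(1\pm\delta)/2$. The true proxy probability is $1/2$ for everyone. Given that probability, the weighted estimator returns zero, thresholding classifies nobody, and the sharp bounds are $[-1,1]$.

Yet $K_{ac}$ and $W_{1c}$ have correlation exactly $\delta$, whatever $n$ is. Here $\rho_A=\rho_Y=0$, and the corrected estimator recovers $\delta$ with error of order $M^{-1/2}$.

**Example 2.7.** Now let class and decision be independent within cells, with $p_c=m_c=1/2+x_c$ and $x_c=\pm x$.

If the signs divide the cycle into two equal districts, then $\delta=4x^2$, whereas thresholding the true probabilities at $1/2$ gives $2x$. The overdispersions are only $8(n-1)x^2/M$, so the corrected estimator is accurate when $M\gg n$.

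If the signs are independent coin flips, the correction has average bias $(n-1)x^2$. But then $\rho_A\approx\rho_Y\approx2(n-1)x^2$, and the auditor can see that the estimate is unreliable.

## 3 Error of the corrected and contrast estimators

### 3.1 Corrected weighted estimator

Let $R$ be the ratio of the largest to the smallest cell size in the cycle. For $\alpha\in(0,1)$, put $z_\alpha=12R^2/\sqrt{\alpha M'}$. If $z_\alpha<1$, define
$$\bar\rho_A=\frac{(\hat\rho_A+z_\alpha)_+}{1-z_\alpha},\qquad \bar\rho_Y=\frac{(\hat\rho_Y+z_\alpha)_+}{1-z_\alpha},$$
and report the interval
$$\hat\theta_C\ \pm\ \Big[\sqrt{\bar\rho_A\bar\rho_Y}+z_\alpha(1+\bar\rho_A+\bar\rho_Y)\Big].\tag{1}$$
Otherwise report $[0,1]$.

**Theorem 3.1.** *For every distribution of $(Z,A,Y)$, every partition and every $n_+$, the reported interval contains $\theta_{uy}$ with probability at least $1-\alpha$. Moreover, given the cell sizes,*
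$$\mathbb E\hat\theta_C=\frac1{n_+}\sum_cn_c(p_cm_c+\gamma_c)+\sum_cw_c(p_c-p_{c^-})(m_c-m_{c^+}).\tag{2}$$
*If $z_\alpha\to0$ while $\rho_A$ and $\rho_Y$ stay bounded, the half-width of (1) is $\sqrt{\rho_A\rho_Y}+o_P(1)$.*

The first term of (2) is unbiased for $\theta_{uy}$, so the covariances missed by the weighted estimator have been restored. The second term cannot be separated from the first. Its Cauchy–Schwarz bound, however, involves class and outcome only one at a time, and can therefore be estimated without linked records.

This does not contradict the sharpness of the Duncan–Davis bounds. Those bounds cover every assignment of labels consistent with the counts, including assignments that independent sampling would almost never produce under any distribution.

### 3.2 Contrast estimators and optimal rates

In the spatial model, define
$$n=\frac NM,\qquad \kappa=nM^{-2s/d},\qquad \varepsilon=\sqrt{\frac{1+\kappa+\sigma^2/n}{M}},\qquad \beta=\min\Big\{1,\frac1{2s}\Big\}.$$
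The parameter $\kappa$ compares the real variation between neighboring cells with their chance variation. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,k,s,L,C_0,\theta_*$ and $\alpha$. The threshold $M_0$ below depends only on the same quantities.

**Theorem 3.2.** *Consider any regular partition with $N\ge M\ge M_0$, and any $\sigma\ge0$.*

*(i) With cell data,*
$$\inf_{\hat\delta}\sup_{\mathcal M_s}\mathbb E|\hat\delta-\delta|\ \asymp\ \min\{1,\ \varepsilon+\kappa\}.$$

*(ii) With address data,*
$$\inf_{\hat\delta}\sup_{\mathcal M_s}\mathbb E|\hat\delta-\delta|\ \asymp\ \min\big\{1,\ \varepsilon+\kappa^{\beta}\varepsilon^{1-\beta}+\min(\kappa,M^{-s/d})\big\}.$$

*(iii) Let $\sigma=0$ and $\alpha\le1/4$. Let $\mathcal I$ range over intervals that cover $\delta$ with probability at least $1-\alpha$ for every $\lambda\in\mathcal M$. With either kind of data,*
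$$\inf_{\mathcal I}\sup_{\mathcal M_s}\mathbb E\,\mathrm{length}(\mathcal I)\ \asymp\ \min\{1,\ M^{-1/2}+\kappa\}.$$
*A single interval $\mathcal I^*$, computed from cell data, attains this rate for all $s<k$ and all $L$.*

The infima are over all procedures, and contrast estimators attain them.

The middle term in (ii) comes from the boundary version. A strip of width $th$ gives noise $\varepsilon t^{-1/2}$ and confounding bias $\kappa t^{s-1/2}$. Narrowing the strip helps only when $s>1/2$, since rougher intensities may themselves jump at cell boundaries. By (iii), the gain from addresses is available only to an auditor who is willing to assume smoothness. For exact counts, the rate in (i) can be certified from the data.

**Corollary 3.3.** *Let $\sigma=0$, and let $M\to\infty$ along regular partitions with $1\le N/M=O(1)$. For every fixed $\lambda\in\mathcal M$, the interval $\mathcal I^*$ has coverage at least $1-\alpha$ and its expected length tends to zero.*

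Example 2.6 shows that no such result holds if the counts are replaced by the true proxy probabilities.

**Corollary 3.4.** *Let $\sigma=0$, and let $M\to\infty$ along regular partitions with $N\ge M$. Uniformly consistent estimation over $\mathcal M_s$ is possible from cell data if and only if*
$$N=o\big(M^{1+2s/d}\big),$$
*and from address data if and only if*
$$N=o\big(M^{1+2s/d+(2s-1)_+/(2s+1)}\big).$$

## 4 Rates in the plane

The table specializes these results to $d=2$ and exact counts. Each entry is necessary and sufficient.

| Smoothness | Consistency, cell data | Consistency, address data | Valid interval of length $O(M^{-1/2})$ |
|---|---|---|---|
| $s=1/2$ (includes jumps along curves) | $M\gg N^{2/3}$ | $M\gg N^{2/3}$ | $M\gtrsim N$ |
| $s=1$ (includes Lipschitz functions) | $M\gg N^{1/2}$ | $M\gg N^{3/7}$ | $M\gtrsim N^{2/3}$ |
| $s=2$ | $M\gg N^{1/3}$ | $M\gg N^{5/18}$ | $M\gtrsim N^{2/5}$ |

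In every row, consistency is compatible with cell populations that grow polynomially in $N$. The method therefore does not depend on cells so small or so segregated that they reveal individuals' classes. Theorem 3.2 also shows that privacy noise leaves the estimation rates unchanged as long as $\sigma^2\lesssim n$.

## 5 Conclusions

The covariance that biases the weighted estimator is unidentified given the proxy model, but it can be estimated from the counts behind that model. The remaining bias has a bound that the auditor can compute, and the resulting rates cannot be improved.

Two parts of the sampling model matter more here than in earlier work. First, applicants must be among the people counted, in the cells where they were counted. Second, units must be independent. Shared neighborhood effects are allowed, because coverage holds conditionally on them, but households should be treated as single units. Decisions that respond to the realized classes of an applicant's neighbors, or to the published counts, fall outside the model.

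Our constants are conservative, and we have not evaluated the method on real data. Its practical value depends on the size of $\rho_A$ and $\rho_Y$, which can be measured without race labels.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1

Condition on the cell sizes. The cells are then independent, and $\mathbb E\hat p_c\hat m_c=p_cm_c+\gamma_c/n_c$. Since $c^-,c,c^+$ are distinct, (2) follows. Also $\mathbb E\hat V_c=\operatorname{Var}\hat p_c$, so $\hat\rho_A$ is unbiased, and likewise $\hat\rho_Y$.

**Variances.** Let $n_*$ be the smallest size in the cycle, so that $w_c\le R^2n_*/M'$. Put $X=\hat p_c-\hat p_{c^-}$ and $X'=\hat m_c-\hat m_{c^+}$. Each has variance at most $1/(2n_*)$. The fourth cumulant of a Bernoulli variable is at most $1/24$, so each has fourth central moment at most
$$\frac3{4n_*^2}+\frac1{12n_*^3}\le \frac1{n_*^2}.$$
Expanding around the means gives
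$$\operatorname{sd}(XX')\le\frac{|\mathbb EX|+|\mathbb EX'|}{\sqrt{2n_*}}+\frac1{n_*},\qquad \operatorname{Var}(XX')\le2\Big[\frac{(\mathbb EX)^2+(\mathbb EX')^2}{n_*}+\frac1{n_*^2}\Big].$$
The same bounds hold with $X'=X$.

Each summand shares cells with at most five summands, itself included. Hence the correction has variance at most $10R^4(1+\rho_A+\rho_Y)/M'$, and $\sum_c w_c(\hat p_c-\hat p_{c^-})^2$ has variance at most $20R^4(1+\rho_A)/M'$.

Since $0\le\hat V_c+\hat V_{c^-}\le1/n_*$, the remaining part of $\hat\rho_A$ has variance at most $5R^4/(4M')$. Changing one resident's class and decision changes $\hat\theta_W$ by at most $2/n_+$. The bounded differences form of the Efron–Stein inequality [3] gives $\operatorname{Var}\hat\theta_W\le1/n_+\le1/(2M')$. Therefore
$$\operatorname{sd}(\hat\theta_C)\le4R^2\sqrt{\frac{1+\rho_A+\rho_Y}{M'}},\qquad \operatorname{sd}(\hat\rho_A)\le6R^2\sqrt{\frac{1+\rho_A}{M'}},\tag{3}$$
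and similarly for $\hat\rho_Y$. The claim about the half-width follows.

**Coverage.** By Chebyshev's inequality, each of these three estimators lies within $2/\sqrt\alpha$ standard deviations of its mean, except with probability $\alpha/4$.

Unconditionally, the first term of (2) is an average of $n_+$ independent variables in $[0,1]$ with mean $\theta_{uy}$. It lies within $(\alpha n_+)^{-1/2}\le z_\alpha/12$ of $\theta_{uy}$, except with probability $\alpha/4$.

Suppose all four events hold and $z_\alpha<1$. Then $\hat\rho_A\ge\rho_A-z_\alpha(1+\rho_A)$, so $\rho_A\le\bar\rho_A$. Likewise $\rho_Y\le\bar\rho_Y$. The second term of (2) is at most $\sqrt{\rho_A\rho_Y}$ in absolute value. Thus
$$|\hat\theta_C-\theta_{uy}|\le\sqrt{\bar\rho_A\bar\rho_Y}+\tfrac23z_\alpha\sqrt{1+\bar\rho_A+\bar\rho_Y}+\tfrac1{12}z_\alpha,$$
which is at most the half-width of (1). ∎

### A.2 Proof of Theorem 3.2: upper bounds

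Let $\Theta$ be the compact convex set of nonnegative vectors $(\theta_{uy})$ with sum at most one and $\theta_{u0}+\theta_{u1}\ge\theta_*$. The disparity is Lipschitz on $\Theta$. After projecting estimates onto $\Theta$, it suffices to bound the error for each $\theta_{uy}$. We may assume that the claimed rate is less than one.

Let $\mathcal P$ be the polynomials of degree less than $k$, and put $\omega(f,\ell)=\sup_{|e|\le\ell}\|\Delta_e^kf\|_2$. We use Whitney's inequality in its averaged form [1, 5]: for a cube $Q$ of side $\ell$,
$$\inf_{P\in\mathcal P}\int_Q(f-P)^2\le C(d,k)\,\ell^{-d}\int_{|e|\le\ell}\int_{\{z:\,z,z+ke\in Q\}}|\Delta_e^kf(z)|^2\,dz\,de.$$
Summing over cubes of side $\ell$ in $\mathcal Z$ with bounded overlap gives
$$\sum_Q\inf_{P\in\mathcal P}\int_Q(f-P)^2\lesssim\omega(f,\ell)^2.\tag{4}$$

The next lemma is a standard norming-set argument; compare [12].

**Lemma A.1.** *There is a constant $C_1=C_1(d,k,C_0)$ with the following property. Let $B\subset\mathcal Z$ be a cube of side $H\ge C_1h$. For each cell $c\subset B$, choose $E_c\subset c$ of positive volume. Every linear functional $\mathcal L$ on $\mathcal P$ with $|\mathcal LP|\le\sup_B|P|$ can be written as*
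$$\mathcal LP=\sum_{c\subset B}\frac{v_c}{|E_c|}\int_{E_c}P,\qquad\sum_c|v_c|\le2.$$

*Proof.* By equivalence of norms, $|\nabla P|\lesssim H^{-1}\sup_B|P|$ on $B$. Some cell contained in $B$ lies within $O(h)$ of a maximizer of $|P|$. For large $C_1$, the average of $P$ over its set $E_c$ has absolute value at least $\frac12\sup_B|P|$. So $\mathcal L$ has norm at most two as a functional of the vector of averages, in the maximum norm. Extend it by the Hahn–Banach theorem. ∎

**Moments of a contrast estimator.** Write $\lambda_{u\cdot}=\sum_y\lambda_{uy}$, where the sum includes $y=\varnothing$, and $\lambda_{\cdot y}=\sum_u\lambda_{uy}$. The overdispersions are now
$$\rho_A=N\sum_c\langle f_c,\lambda_{u\cdot}\rangle^2,\qquad\rho_Y=N\sum_c\langle g_c,\lambda_{\cdot y}\rangle^2.$$
Put $X=K_u(f_c)$ and $X'=W_y(g_c)$. Then $\operatorname{Cov}(X,X')=N\int f_cg_c\lambda_{uy}$. With $\Phi=\sum_cf_cg_c$, Cauchy–Schwarz gives
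$$\Big|\mathbb E\hat\theta-\int\Phi\lambda_{uy}\Big|\le\sqrt{\rho_A\rho_Y}.\tag{5}$$

By the Poisson cumulant formula, the centered product has variance
$$\operatorname{Var}X\operatorname{Var}X'+\operatorname{Cov}(X,X')^2+N\!\int f_c^2g_c^2\lambda_{uy}\le\big(2\operatorname{Var}X+\|f_c\|_\infty^2\big)\operatorname{Var}X'.$$
Suppose that $\|f_c\|_\infty\lesssim1$ and $\|g_c\|_2^2\lesssim h^d/t$, and put $\nu=1+\sigma^2/n$. Then $\operatorname{Var}X\lesssim n\nu$ and $\operatorname{Var}X'\lesssim n/t$, so
$$\operatorname{Var}(XX')\lesssim\big[(\mathbb EX)^2+n\nu\big]n/t+(\mathbb EX')^2n\nu.$$
Each summand is independent of all but boundedly many others. Hence
$$\operatorname{Var}\hat\theta\lesssim\frac{\nu+\rho_A}{tM}+\frac{\nu\rho_Y}M.\tag{6}$$

**Cell version.** Divide $\mathcal Z$ into equal cubes, called tiles, of side $H\in[C_1h,2C_1h]$. For each cell $c$, choose two distinct tiles $B'$ and $B''$ whose distances from $c$ exceed $kh$ and are $O(h)$. This is possible for $M\ge M_0$.

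For $P\in\mathcal P$ we have $|\int_cP|\lesssim h^d\sup_{B'}|P|$. Lemma A.1, applied with whole cells, therefore gives a bounded function
$$f_c=\mathbb I_c-\sum_{c'\subset B'}v_{c'}\mathbb I_{c'}/|c'|$$
that is orthogonal to $\mathcal P$. Define $g_c$ in the same way from $B''$. Then $f_cg_c=\mathbb I_c$, so $\Phi=1$.

Enclose the supports of $f_c$ and $g_c$ in a cube in $\mathcal Z$ of side $Ch$. These cubes have bounded overlap. Orthogonality, Cauchy–Schwarz and (4) give
$$\rho_A\lesssim n\,\omega(\lambda_{u\cdot},Ch)^2,\qquad\rho_Y\lesssim n\,\omega(\lambda_{\cdot y},Ch)^2.\tag{7}$$
On $\mathcal M_s$ both are $O(\kappa)$. For $\kappa\le1$, equations (5) and (6) with $t=1$ give error $O(\varepsilon+\kappa)$. This proves the upper bound in (i).

**The interval $\mathcal I^*$.** Let $\sigma=0$ and use the cell version. The statistics
$$\hat\rho_A=\frac1N\sum_c\big[K_u(f_c)^2-K_u(f_c^2)\big],\qquad\hat\rho_Y=\frac1N\sum_c\big[W_y(g_c)^2-W_y(g_c^2)\big]$$
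are unbiased. The calculation for (6) with $X'=X$, together with $\operatorname{Var}K_u(f_c^2)\lesssim n$, gives $\operatorname{Var}\hat\rho_A\lesssim(1+\rho_A)/M$. The analogous bound holds for $\hat\rho_Y$.

Thus (3) holds throughout $\mathcal M$, with $M'=M$ and with $R^2$ replaced by a constant depending only on $d,k,C_0$. By (5) and the coverage argument of A.1, the corresponding interval (1) is valid on $\mathcal M$. For large $M$ we have $\mathbb E\bar\rho_A\lesssim\rho_A+M^{-1/2}$, and similarly for $\bar\rho_Y$. The expected length is therefore
$$O\big(M^{-1/2}+\rho_A+\rho_Y\big).\tag{8}$$

Construct these intervals with error probability $\alpha/4$ for each $\theta_{uy}$. Let $\mathcal I^*$ be the range of $\delta$ over the intersection of their product with $\Theta$. This procedure uses neither $s$ nor $L$. Equations (7) and (8) prove the upper bound in (iii).

**Boundary version.** The cell version already attains (ii) if $s\le1/2$ or $\kappa\le\max(\varepsilon,h^s)$. In the remaining case set $t=(\varepsilon/\kappa)^{1/s}<1$ and $r=th$. Then
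$$\varepsilon t^{-1/2}=\kappa t^{s-1/2}=\kappa^\beta\varepsilon^{1-\beta}\le1.\tag{9}$$

Keep $f_c$ as above. Choose a vector $e_c$ of length $r$ along the first axis, with its sign such that $c+je_c\subset\mathcal Z$ for $0\le j\le k$. Define
$$E_c=\{z\in c:\ z+je_c\notin c\text{ for every integer }j\ge1\}.$$
At most $1+C_0/t$ translates of $E_c$ cover $c$, and $E_c\subset c\cap\Gamma_r$. Hence $|E_c|\asymp th^d$.

On each tile $B$, apply Lemma A.1 to $P\mapsto\int_BP$ with these sets. This gives weights $|v_c|\lesssim h^d$. Set $v_c=0$ for cells contained in no tile, and put
$$g_c=\frac{v_c}{|E_c|}\sum_{j=0}^k(-1)^j\binom kj\mathbb I_{E_c+je_c}.$$
The translates with $j\ge1$ miss both $c$ and $B'$. Therefore $\Phi=\sum_cv_c\mathbb I_{E_c}/|E_c|$.

We have $\|g_c\|_2^2\lesssim h^d/t$ and
$$\langle g_c,\lambda_{\cdot y}\rangle=\pm\frac{v_c}{|E_c|}\int_{E_c}\Delta_{e_c}^k\lambda_{\cdot y}.$$
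The sets $E_c$ are disjoint, and $e_c$ takes only two values. By Cauchy–Schwarz,
$$\rho_Y\lesssim Nh^dt^{-1}r^{2s}=\kappa t^{2s-1}.$$
The right side of (5) is thus $O(\kappa t^{s-1/2})$. By (9), $\kappa t^{2s}\le1$, so (6) gives variance $O(\varepsilon^2/t)$.

It remains to show that $|\int(\Phi-1)\lambda_{uy}|\lesssim h^s$. We have $\int|\Phi|\lesssim1$. Also $|\Phi|\lesssim t^{-1}\mathbb I_{\Gamma_r}$, so regularity gives
$$\int_Q|\Phi|\lesssim h\ell^{d-1}\quad\text{for every cube }Q\text{ of side }\ell\le H.$$

Subdivide the tiles into cubes of side $\ell_j=2^{-j}H$. Let $P_j$ be the $L^2$ projection of $\lambda_{uy}$ onto functions that belong to $\mathcal P$ on each such cube. By construction, $\int\Phi P_0=\int P_0=\int\lambda_{uy}$. By (4), $P_j\to\lambda_{uy}$ in $L^2$, and $D_j=P_j-P_{j-1}$ satisfies $\|D_j\|_2\lesssim\ell_j^s$.

On a cube $Q$ of the $j$th subdivision, $\sup_QD_j^2\lesssim\ell_j^{-d}\int_QD_j^2$. Consequently
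$$\Big|\int\Phi D_j\Big|\le\Big(\int|\Phi|\Big)^{1/2}\Big(\int|\Phi|D_j^2\Big)^{1/2}\lesssim(h/\ell_j)^{1/2}\ell_j^s.$$
Since $s>1/2$, the sum over $j\ge1$ is $O(h^s)$. This proves the upper bound in (ii). ∎

### A.3 Proof of Theorem 3.2: lower bounds

We construct a path of priors along which disparity increases, while correlated neighborhood effects cancel the change in the distribution of the data.

**Step 1: the priors.** Let $\psi_c$ be a smooth nonnegative bump supported in the inner ball of $c$, with $\int\psi_c=|c|$ and derivatives of order $j$ bounded by $O(h^{-j})$.

For $t\in(0,1]$ and $r=th$, obtain a plateau function $\phi_c^t$ by mollifying the indicator of $c\setminus\Gamma_{r/2}$ at scale $r/4$. It takes values in $[0,1]$, is supported in $c$, and equals one on $c\setminus\Gamma_r$. Its derivatives of order $j$ are $O(r^{-j})$.

Write $\tilde y=2y-1$, $\tilde a=1$ and $\tilde b=-1$. For $x=(\xi_{uc},\eta_{uc})\in\mathbb R^{4M}$ and $0\le\tau\le\tau_1$, set $\lambda_{u\varnothing}=0$ and
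$$\lambda_{uy}=\frac18+\sum_c\big(\xi_{uc}\psi_c+\tilde y\,\eta_{uc}\phi_c+\tau\,\tilde u\tilde y\,G_c\big),\qquad y\in\{0,1\}.$$
We use four choices. In each, $\tau_1$ is a sufficiently small constant times the listed size. In cases 1–3 we set $t=1$.

| Case | $\phi_c$ | $G_c$ | Size | Data |
|---|---|---|---|---|
| 1 | $0$ | $\mathbb I_c$ | $\min(1,\varepsilon)$ | either |
| 2 | $\psi_c$ | $\mathbb I_c$ | $\min(1,\kappa)$ | cell |
| 3 | $\psi_c$ | $\psi_c$ | $\min(\kappa,h^s)$ for (ii); $\min(1,\kappa)$ for (iii) | either |
| 4 | $\phi_c^t$ | $\mathbb I_c$ | $\min(1,\ \kappa t^{(s-1/2)_+},\ \varepsilon t^{-1/2})$ | either |

We may assume that the size is at least $M^{-1/2}$, since case 1 otherwise gives a stronger bound.

Let $x_0=h^s/C_2$ for a large constant $C_2$, and put $N_c=2N|c|\asymp n$. Under the prior $\pi_\tau$, the vector $x$ is centered Gaussian with
$$\operatorname{Var}\xi_{uc}=x_0^2,\qquad\operatorname{Var}\eta_{uc}=x_0^2t^{(2s-1)_+},$$
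$$\operatorname{Cov}(\eta_{ac},\xi_{bc})=\frac\tau{N_c},\qquad\operatorname{Cov}(\eta_{bc},\xi_{ac})=-\frac\tau{N_c}.$$
All other covariances vanish. In case 1 we set these two to zero as well. The choice of $\tau_1$ keeps all correlations at most $1/2$ in absolute value.

Choose a small constant $x_1$ such that $1/16\le\lambda_{uy}\le3/16$ for $y\in\{0,1\}$ whenever $\|x\|_\infty\le2x_1$. Let $\chi(x)$ be a product of smooth cutoffs with values in $[0,1]$, one for each coordinate, each equal to one on $[-x_1,x_1]$ and supported in $[-2x_1,2x_1]$. The Gaussian tail bound gives
$$M\,\pi_\tau(\|x\|_\infty>x_1)\le8M^2e^{-x_1^2/(2x_0^2)}=o(1).\tag{10}$$
Here and below, $o(1)$ refers to $M\to\infty$ and is uniform in $N,\sigma,t,\tau$ and the partition.

**Step 2: smoothness and separation.** For $|e|\le h$, regularity and the derivative bounds give
$$\|\Delta_e^k\phi_c^t\|_2^2\lesssim h^{d-1}\min\{|e|,\ r(|e|/r)^{2k}\}.$$
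For such $e$, the supports of these differences have bounded overlap. For $|e|>h$, use $\|\Delta_e^kf\|_2\le2^k\|f\|_2$. Together these give
$$\sup_e|e|^{-2s}\Big\|\Delta_e^k\sum_c\eta_{uc}\phi_c^t\Big\|_2^2\lesssim h^{-2s}t^{-(2s-1)_+}\frac1M\sum_c\eta_{uc}^2.$$
The same bound, with $t=1$, holds for sums of the $\psi_c$. For the Gaussian coefficients, the right sides have expectation $O(C_2^{-2})$.

The term $\tau\sum_cG_c$ is constant except in case 3, where its smoothness seminorm is $O(\tau h^{-s})$. Choose $C_2$ large, then the constant in $\tau_1$ small, then $M_0$ large. By Markov's inequality and (10), with probability at least $0.95$ we have $\chi=1$ and $\lambda\in\mathcal M_s$. The one exception is case 3 for part (iii) with $\tau>0$, where we claim and need only $\lambda\in\mathcal M$.

Put $\bar\xi_u=\sum_c\xi_{uc}|c|$ and $\bar\eta_u=\sum_c\eta_{uc}\int\phi_c$. Their standard deviations are $O(x_0M^{-1/2})=o(\tau_1)$. Since $\sum_c\int G_c=1$, the approval rate of class $u$ is
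$$\frac12+\frac{\bar\eta_u+\tau\tilde u}{1/4+2\bar\xi_u}.$$
So for $\tau\in\{0,\tau_1\}$ there is an event $\mathcal G_\tau$ of prior probability at least $0.9$ on which $\chi=1$, the intensity belongs to the required class, and
$$|\delta-8\tau|\le\tau_1.\tag{11}$$

**Step 3: an exchange identity.** Let $T\in[0,1]$ be any statistic of the observed data. Regard it as a function of the full population $\Pi$ and the noise, and put $F(x,\tau)=\mathbb E_{x,\tau}T$.

For a bounded function $q$ supported in $c$, let $D_{u,q}$ denote differentiation in the direction that adds $\tilde yq$ to $\lambda_{uy}$ for $y=0,1$. The derivative of a Poisson expectation, when the intensity $N\lambda$ moves in direction $Ng$, is
$$N\int g(w)\,\mathbb E[T(\Pi+w)-T(\Pi)]\,dw,$$
where $\Pi+w$ has one added resident. This follows by differentiating the Poisson series; see [11]. Our direction has total mass zero, so
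$$D_{u,q}F=N\sum_y\tilde y\int q(z)\,\mathbb ET\big(\Pi+(z,u,y)\big)\,dz.\tag{12}$$
Differentiating once more gives
$$\partial_{\xi_{bc}}D_{a,q}F+N_cD_{a,q}F=N^2\sum_{y,y'}\tilde y\iint q(z)\psi_c(z')\,\mathbb ET\big(\Pi+(z,a,y)+(z',b,y')\big)\,dz\,dz'.$$

Both added residents live in $c$, so exchanging their classes changes no observed datum. This is the basic move on a contingency table with fixed margins [17]. The right side is therefore symmetric in $a$ and $b$, and
$$(D_{a,q}-D_{b,q})F=-\frac1{N_c}\big(\partial_{\xi_{bc}}D_{a,q}-\partial_{\xi_{ac}}D_{b,q}\big)F.\tag{13}$$

**Step 4: cancellation along the path.** Let $J(\tau)=\mathbb E_{\pi_\tau}[\chi F]$, with $\chi F=0$ outside the support of $\chi$. By Price's formula [22], the derivative of a Gaussian expectation with respect to an off-diagonal covariance is the expectation of the corresponding mixed second derivative. In cases 2–4 this gives
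$$J'(\tau)=\mathbb E\Big[\chi\sum_c(D_{a,G_c}-D_{b,G_c})F+\sum_c\frac{(\partial_{\xi_{bc}}\partial_{\eta_{ac}}-\partial_{\xi_{ac}}\partial_{\eta_{bc}})(\chi F)}{N_c}\Big].$$

The first derivatives of $F$ in $x$ are $O(\sqrt n)$, because the corresponding likelihood scores have variance $O(n)$. Terms in which a derivative falls on $\chi$ thus contribute $o(1)$ in total, by (10). Since $\partial_{\eta_{uc}}=D_{u,\phi_c}$, identity (13) yields
$$J'(\tau)=\sum_c\mathbb E\big[\chi\,(D_{a,q_c}-D_{b,q_c})F\big]+o(1),\qquad q_c=G_c-\phi_c.\tag{14}$$
In case 1 this formula holds directly.

In case 3, $q_c=0$. In case 2, $\int q_c=0$, and the law of cell data depends on the intensities only through their integrals over cells. In both cases the sum in (14) vanishes.

**Step 5: the remainder in cases 1 and 4.** Here $\|q_c\|_2^2\lesssim th^d$. The likelihood score for $D_{u,q_c}$ is
$$S_{uc}=\sum_{i:A_i=u}\frac{\tilde Y_iq_c(Z_i)}{\lambda_{uY_i}(Z_i)}.$$
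Given $x$ in the support of $\chi$, it has mean zero and variance $O(nt)$. We write the sum in (14) as $\mathbb E[\chi T\sum_cU_c]+o(1)$ in three ways.

*(a) Sampling noise.* The likelihood score for $\xi_{uc}$ is
$$R_{uc}=\sum_{i:A_i=u}\frac{\psi_c(Z_i)}{\lambda_{uY_i}(Z_i)}-N_c,$$
with mean zero and variance $O(n)$. The two classes are independent given $x$. By (13), we may take
$$U_c=-N_c^{-1}(S_{ac}R_{bc}-S_{bc}R_{ac}).$$
Then $\mathbb E[\chi U_c^2]\lesssim t$.

*(b) Neighborhood variation.* Apply (13) and integrate by parts in $\xi_{ac}$ and $\xi_{bc}$. This gives the same expression for $U_c$, with $R_{uc}$ replaced by $-\partial_{\xi_{uc}}\log\pi_\tau(x)$. Derivatives of $\chi$ again contribute $o(1)$. Since correlations are at most $1/2$, this prior score has second moment at most $4/(3x_0^2)$. Hence
$$\mathbb E[\chi U_c^2]\lesssim\frac{t}{nx_0^2}\asymp\frac t\kappa.$$

*(c) Privacy noise, when $\sigma^2\ge n$.* Adding a resident of class $b$ to $c$ gives the same data as adding one of class $a$ and shifting $(\zeta_{ac},\zeta_{bc})$ by $(-1,1)$. Let $\Lambda_c$ be the likelihood ratio of that shift. It has mean one and variance $e^{2/\sigma^2}-1\lesssim\sigma^{-2}$. By (12), we may take $U_c=S_{ac}(1-\Lambda_c)$. Then $\mathbb E[\chi U_c^2]\lesssim nt/\sigma^2$.

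In each representation, the $U_c$ are independent and centered given $x$. Choosing the best one and applying Cauchy–Schwarz gives
$$|J'(\tau)|\lesssim\sqrt{\frac{Mt}{1+\kappa+\sigma^2/n}}+o(1)=\frac{\sqrt t}\varepsilon+o(1).$$
In all four cases, the choices of $\tau_1$ and $M_0$ therefore ensure that, for every $T$,
$$|J(\tau_1)-J(0)|\le0.05.\tag{15}$$

**Step 6: estimation.** Suppose an estimator has risk at most $\tau_1/10$ throughout $\mathcal M_s$, and take $T=\mathbb I(\hat\delta>4\tau_1)$. By (11) and Markov's inequality,
$$J(0)\le0.1+\tfrac1{30},\qquad J(\tau_1)\ge0.9\cdot\tfrac{29}{30}.$$
This contradicts (15). Thus the minimax risk is at least a constant times each applicable size in the table.

Cases 1 and 2 give (i). For (ii), cases 1 and 3 give the first and last terms. Case 4 gives the middle term as follows:

- If $s\le1/2$, take $t=\min(1,\varepsilon^2)$. The size is $\min(1,\kappa)$.
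- If $s>1/2$ and $\kappa>\varepsilon$, take $t=(\varepsilon/\kappa)^{1/s}$. The size is $\min(1,\kappa^\beta\varepsilon^{1-\beta})$.
- If $s>1/2$ and $\kappa\le\varepsilon$, the middle term is at most $\varepsilon$, which case 1 covers.

**Step 7: intervals.** Let $\mathcal I$ be valid on $\mathcal M$, and let $T$ indicate that $\mathcal I$ meets $[7\tau_1,\infty)$. Then $J(\tau_1)\ge0.9\cdot0.75$, so $J(0)\ge0.625$ by (15).

Under $\pi_0$, the event that $\mathcal G_0$ holds, $T=1$ and $\mathcal I$ covers $\delta$ therefore has probability at least $0.625-0.1-0.25=0.275$. On this event $\lambda\in\mathcal M_s$, and $\mathcal I$ has length at least $6\tau_1$. Cases 1 and 3 now give (iii). ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 3.3.* Translation is continuous in $L^2$, so $\omega(f,Ch)\to0$ for every bounded measurable $f$. Equations (7) and (8) hold throughout $\mathcal M$. Since $n$ is bounded, the expected length tends to zero. ∎

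*Proof of Corollary 3.4.* We have $\kappa=NM^{-1-2s/d}$. The rate in (i) tends to zero exactly when $\kappa\to0$. The same is true of (ii) when $s\le1/2$.

Let $s>1/2$. The rate in (ii) tends to zero uniformly over $\kappa\le1$. For $\kappa\ge1$,
$$\kappa^\beta\varepsilon^{1-\beta}\asymp\Big(\frac{\kappa^{2s+1}}{M^{2s-1}}\Big)^{1/(4s)}.$$
This tends to zero exactly when $\kappa=o(M^{(2s-1)/(2s+1)})$. Under that condition the other two terms also tend to zero. ∎
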